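\documentclass[a4paper,12pt,abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\vari}{\mathbb{V}\mathrm{ar}}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\wbar}{\overline{w}}
\newcommand{\ende}{\hspace*{\fill}$\Diamond$}

\begin{document}

\title{The exact range of asymptotic normality of empirical expectiles under $\widetilde\phi$-dependence}
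\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kr\"atschmer and Z\"ahle proved asymptotic normality of the empirical expectile of a stationary ergodic sequence under conditions on the marginal distribution and on the dependence coefficients $\widetilde\phi(n)$ of Dedecker and Prieur. We determine how far these conditions can be relaxed. Fix a marginal distribution with finite mean and no atom at its expectile, and an arbitrary non-increasing bound for $\widetilde\phi(n)$. The empirical expectile is $\sqrt n$-asymptotically normal for all stationary ergodic sequences with this marginal and this bound if and only if two explicit series converge. If one of them diverges, we construct such a sequence for which $\sqrt n$ times the absolute error tends to infinity in probability. The proof rests on upper and lower bounds for the variance of partial sums that match up to absolute constants.
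\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\F_1$ be the set of distribution functions on $\R$ with finite mean, fix $\alpha\in(0,1)$, and put $U_\alpha(x):=\alpha x^+-(1-\alpha)x^-$. The $\alpha$-expectile $\cR_\alpha(F)$ of $F\in\F_1$ is the unique solution $m$ of
$$
 \int U_\alpha(x-m)\,dF(x)=0.
$$
Expectiles go back to Newey and Powell \cite{NP}. For $\alpha\ge1/2$ they are coherent risk measures \cite{BKMR}, and $\cR_{1/2}(F)$ is the mean.

We study the estimator $\cR_\alpha(\widehat F_n)$, where $\widehat F_n$ is the empirical distribution function of $X_1,\ldots,X_n$ and $(X_i)_{i\in\Z}$ is strictly stationary and ergodic with marginal $F$. With $\cF_k:=\sigma(X_i:i\le k)$, dependence is measured by the coefficients
$$
 \widetilde\phi(n):=\sup_{x\in\R}\big\|\,\pr[X_n\le x\,|\,\cF_0]-F(x)\big\|_\infty,\qquad n\in\N,
$$
of Dedecker and Prieur \cite{DP}. Kr\"atschmer and Z\"ahle \cite[Theorem 3.2]{KZ} showed that $\sqrt n(\cR_\alpha(\widehat F_n)-\cR_\alpha(F))$ has a normal limit if $F$ is continuous at $\cR_\alpha(F)$ and
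\begin{equation}\label{KZcond}
 \int\sqrt{F(x)(1-F(x))}\,dx<\infty\qquad\text{and}\qquad\sum_{n\ge1}n^{-1/2}\,\widetilde\phi(n)^{1/2}<\infty .
\end{equation}
They inherit these conditions from Dede's empirical central limit theorem \cite{Dede}. They also point out that a finite second moment suffices for independent data \cite{HK}.

A better condition can be read off from known results on partial sums. The theorem of Maxwell and Woodroofe \cite{MW}, combined with Lemma 5.2 of Dedecker, Gou\"ezel and Merlev\`ede \cite{DGM}, allows one to replace (\ref{KZcond}) by
\begin{equation}\label{MWcond}
 \|X_0\|_p<\infty\qquad\text{and}\qquad\sum_{n\ge1}n^{-1/2}\,\widetilde\phi(n)^{1-1/p}<\infty\qquad\text{for some }p\in[2,\infty].
\end{equation}
Another sufficient condition is $\sum_n\int_0^{\widetilde\phi(n)}Q(u)^2du<\infty$ together with $\|X_0\|_2<\infty$, where $Q$ is the inverse of the tail function of $|X_0|$. It follows from the criterion of Dedecker and Rio \cite{DR}. Its counterpart for strong mixing coefficients is essentially optimal, as shown by Doukhan, Massart and Rio \cite{DMR} and by Bradley \cite{Bradley}. Optimality results are also available for conditions on $L^2$-norms of conditional expectations \cite{Dedecker,PU}. These results do not prescribe the marginal together with the coefficients $\widetilde\phi(n)$, and we know of no exact condition in that setting.

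In this article we find the exact condition. Let $1=r_0\ge r_1\ge\cdots\ge0$, and let $F\in\F_1$ be continuous at $\cR_\alpha(F)$. Then asymptotic normality holds for every stationary ergodic sequence with marginal $F$ and $\widetilde\phi(n)\le r_n$ if and only if
\begin{equation}\label{crit}
 \sum_{n\ge0}r_n\int_0^{r_n}Q(u)^2\,du<\infty
 \quad\text{and}\quad
 \sum_{n\ge1}\frac1{\sqrt n}\int_0^{r_n}Q(u)\sqrt{\log\frac{e\,r_n}{u}}\,du<\infty .
\end{equation}
No regularity of $Q$ or $(r_n)$ is assumed. Neither series controls the other, and the logarithm cannot be omitted in general. The first series measures the effect of rare shocks, each of which releases a cluster of large observations. The second measures the effect of Gaussian fluctuations in the past that change the chance of a large observation.

In particular, both conditions in (\ref{KZcond}) can be weakened at once, to a finite second moment and $\sum_n\widetilde\phi(n)<\infty$. No non-summable bound on $\widetilde\phi(n)$ is sufficient, even if the integrability condition in (\ref{KZcond}) is kept. That integrability condition becomes necessary at the rate $1/n$, where it is not sufficient.

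Section \ref{sec:var} states the two variance bounds on which the results rest. Section \ref{sec:est} derives the criterion (\ref{crit}) and discusses examples. The variance bounds are proved in Sections \ref{sec:upper} and \ref{sec:lower}, and Section \ref{sec:rest} verifies a corollary and a remark. The Appendix records the known limit theorems that we use.

\section{Variance of partial sums}\label{sec:var}

By a \emph{rate} we mean a non-increasing sequence $r=(r_n)_{n\ge0}$ in $[0,1]$ with $r_0=1$. Let $\cS(F,r)$ be the class of strictly stationary ergodic sequences with marginal $F$ and $\widetilde\phi(n)\le r_n$ for all $n\in\N$. The letters $c,C$ denote positive absolute constants whose values may change. We write $\leadsto$ for convergence in distribution and ${\rm N}_{0,s^2}$ for the centered normal law with variance $s^2\ge0$.

For a non-increasing function $Q:(0,1)\to[0,\infty)$, let $A_r(Q)^2$ and $B_r(Q)$ be the first and the second series in (\ref{crit}). Equivalently,
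\begin{equation}\label{AB}
 A_r(Q)^2=\int_0^1Q(u)^2w(u)\,du,\qquad B_r(Q)=\int_0^1Q(u)\beta(u)\,du,
\end{equation}
with the non-increasing weights
$$
 w(u):=\sum_{n\ge0:\,r_n\ge u}r_n,\qquad
 \beta(u):=\sum_{n\ge1:\,r_n\ge u}n^{-1/2}\sqrt{\log(er_n/u)}.
$$
For a random variable $Y$ put $Q_{|Y|}(u):=\inf\{t\ge0:\pr[|Y|>t]\le u\}$ and
$$
 \|Y\|_{(r)}:=A_r(Q_{|Y|})+B_r(Q_{|Y|}).
$$
Thus (\ref{crit}) says that $\|X_0\|_{(r)}<\infty$. Note that $\|Y\|_2\le\|Y\|_{(r)}$. Since $\int_0^{r_n}Q_{|Y|}\ge r_n\ex|Y|$, we also have
\begin{equation}\label{basic}
 0<\|Y\|_{(r)}<\infty\quad\Longrightarrow\quad\sum_{n\ge1}n^{-1/2}r_n<\infty\quad\Longrightarrow\quad\|1\|_{(r)}<\infty .
\end{equation}
For the last implication, note that $\sqrt n\,r_n\le\sum_{k=1}^nk^{-1/2}r_k$ is bounded, so that $\sum_nr_n^2<\infty$.

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
Let $(X_i)\in\cS(F,r)$, let $f:\R\to\R$ be monotone, and put $Y_i:=f(X_i)$. If $\|Y_0\|_{(r)}<\infty$, then
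\begin{equation}\label{upper}
 \vari\Big[\sum_{i=1}^nY_i\Big]\le C\,n\,\|Y_0\|_{(r)}^2\qquad\text{for all }n\in\N.
\end{equation}
Moreover, the limit $\sigma^2(Y):=\lim_nn^{-1}\vari[\sum_{i=1}^nY_i]$ exists, and
$$
 n^{-1/2}\sum_{i=1}^n(Y_i-\ex Y_i)\leadsto{\rm N}_{0,\sigma^2(Y)}.
$$
\end{theorem}

\subsection{Lower bound}

Inequality (\ref{upper}) is sharp for every centered marginal and every rate. The sequences that show this satisfy the stronger bound
\begin{equation}\label{TV}
 \sup_{I\subseteq\R\text{ Borel}}\big\|\,\pr[Y_n\in I\,|\,Y_i,\,i\le0]-\pr[Y_0\in I]\,\big\|_\infty\le r_n,\qquad n\in\N.
\end{equation}
They are \emph{block factors}, that is, $Y_k=g(\varepsilon_k,\ldots,\varepsilon_{k-M})$ for some $M$ and some i.i.d.\ sequence $(\varepsilon_k)$. A square integrable block factor is ergodic and $M$-dependent, so $\sigma^2(Y)$ exists.

\begin{theorem}\label{thm:lower}
Let $Z$ be a centered random variable with finite variance, and let $r$ be a rate. Then
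$$
 \sup\sigma^2(Y)\ge c\,\|Z\|_{(r)}^2,
$$
where the supremum is over all block factors $(Y_i)$ that satisfy (\ref{TV}) and have the law of $Z$ as marginal. The right-hand side may be infinite.
\end{theorem}

\section{Nonparametric estimation of $\cR_\alpha(F)$}\label{sec:est}

\subsection{Asymptotic distribution}

\begin{theorem}\label{thm:main}
Let $F\in\F_1$ be continuous at $\cR_\alpha(F)$, let $X$ have distribution function $F$, and let $r$ be a rate. Put $Q:=Q_{|X|}$, $Z:=U_\alpha(X-\cR_\alpha(F))$ and $d:=\alpha+(1-2\alpha)F(\cR_\alpha(F))$.
\begin{itemize}
\item[(i)] If (\ref{crit}) holds, then every $(X_i)\in\cS(F,r)$ satisfies
$$
 \sqrt n\big(\cR_\alpha(\widehat F_n)-\cR_\alpha(F)\big)\leadsto{\rm N}_{0,s^2},
$$
where $s^2=\sigma^2(Y)/d^2$ and $Y_i:=U_\alpha(X_i-\cR_\alpha(F))$. The supremum of $s^2$ over $\cS(F,r)$ lies between $c\|Z\|_{(r)}^2/d^2$ and $C\|Z\|_{(r)}^2/d^2$.
\item[(ii)] If (\ref{crit}) fails, then there is a sequence $(X_i)\in\cS(F,r)$ such that
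$$
 \sqrt n\,\big|\cR_\alpha(\widehat F_n)-\cR_\alpha(F)\big|\longrightarrow\infty\qquad\text{in probability}.
$$
\end{itemize}
\end{theorem}

\begin{proof}
Write $R:=\cR_\alpha(F)$ and $R_n:=\cR_\alpha(\widehat F_n)$. The variables $X$ and $Z$ are non-degenerate, and each of $|X|$, $|Z|$ is bounded by an affine function of the other. By (\ref{basic}), condition (\ref{crit}) is therefore equivalent to $\|Z\|_{(r)}<\infty$. Note that $\ex Z=0$.

The Lipschitz function $m\mapsto n^{-1}\sum_{i=1}^nU_\alpha(X_i-m)$ vanishes at $R_n$, and its derivative is $-\alpha-(1-2\alpha)\widehat F_n(m)$ almost everywhere. Hence
\begin{equation}\label{lin}
 \frac1n\sum_{i=1}^nY_i=\int_R^{R_n}\big(\alpha+(1-2\alpha)\widehat F_n(m)\big)\,dm,
\end{equation}
and the integrand lies between $\alpha$ and $1-\alpha$.

(i): By (\ref{lin}) and the ergodic theorem, $R_n\to R$ almost surely. Almost surely $\widehat F_n\to F$ at all rationals, and $F$ is continuous at $R$. So the integrand in (\ref{lin}) tends to $d$ uniformly between $R$ and $R_n$. Theorem \ref{thm:upper} now gives the limit law and the upper bound for $s^2$. The lower bound follows from Theorem \ref{thm:lower} on setting $X_i:=R+U_\alpha^{-1}(Y_i)$.

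(ii): By (\ref{lin}) and the same substitution, it suffices to find a stationary ergodic sequence $(Y_i)$ with the law of $Z$ as marginal that satisfies (\ref{TV}) and $n^{-1/2}|\sum_{i=1}^nY_i|\to\infty$ in probability. If $\ex Z^2=\infty$, an i.i.d.\ sequence has this property. Indeed, apply Theorem \ref{thm:known}(iii) with $\lambda=2x\sqrt n$ for fixed $x>0$.

Let $\ex Z^2<\infty$. Theorem \ref{thm:lower} provides block factors $Y^{(m)}$, $m\in\N$, with the required marginal, with (\ref{TV}), and with $\sigma^2(Y^{(m)})\ge8^m$. Take them independent. Let $(\eta_i)$ be i.i.d.\ and independent of them, with $\pr[\eta_i=m]=2^{-m}$, and put $Y_i:=Y_i^{(\eta_i)}$. This sequence is a stationary function of an i.i.d.\ sequence, so it is ergodic. It has the required marginal. Conditioning on all $\eta_i$ and $Y_i^{(m)}$ with $i\le0$ shows that it satisfies (\ref{TV}).

Put $S_n^{(m)}:=\sum_{i=1}^nY_i^{(m)}$ and $S_n^*:=\sum_m2^{-m}S_n^{(m)}$. Given all the sequences $Y^{(m)}$, the $Y_i$ are independent and $\sum_{i=1}^nY_i$ has mean $S_n^*$. Thus
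\begin{equation}\label{mixture}
 \ex\Big[\Big(\sum_{i=1}^nY_i-S_n^*\Big)^2\Big]\le n\,\ex Z^2 .
\end{equation}
By independence and Theorem \ref{thm:known}(ii), we have for all $x>0$ and $m\in\N$
$$
 \limsup_{n\to\infty}\pr\big[|S_n^*|\le x\sqrt n\big]
 \le\limsup_{n\to\infty}\,\sup_{y\in\R}\pr\big[|2^{-m}n^{-1/2}S_n^{(m)}-y|\le x\big]\le x\,2^{-m/2}.
$$
Letting $m\to\infty$ shows that $n^{-1/2}|S_n^*|\to\infty$ in probability. Together with (\ref{mixture}) this proves (ii).
\end{proof}

\begin{remark}
For $\alpha=1/2$ the integrand in (\ref{lin}) is constant, and the proof needs only that $F\in\F_1$ is non-degenerate. So (\ref{crit}) is also the exact criterion for the central limit theorem for sample means on $\cS(F,r)$. By (\ref{TV}), the criterion does not change if half-lines are replaced by Borel sets in the definition of $\widetilde\phi(n)$. We make no claim of necessity for the classical $\phi$-mixing coefficients, which control the whole future of the sequence.\ende
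\end{remark}

The next corollary shows how far the rate condition in (\ref{KZcond}) can be relaxed. It is proved in Section \ref{sec:cor}.

\begin{corollary}\label{cor:sum}
For a rate $r$ the following assertions are equivalent.
\begin{itemize}
\item[(a)] $\sum_nr_n<\infty$.
\item[(b)] The conclusion of Theorem \ref{thm:main}(i) holds for every $F$ that has a finite second moment and is continuous at $\cR_\alpha(F)$.
\item[(c)] For every continuous $F$ with $\int\sqrt{F(1-F)}\,dx<\infty$ and every sequence in $\cS(F,r)$, the variables $\sqrt n(\cR_\alpha(\widehat F_n)-\cR_\alpha(F))$ are tight.
\end{itemize}
\end{corollary}

\subsection{Examples and comparison with earlier conditions}

\begin{example}
If $X$ is bounded and non-degenerate, then (\ref{basic}) shows that (\ref{crit}) is equivalent to $\sum_nn^{-1/2}r_n<\infty$. So the known condition (\ref{MWcond}) with $p=\infty$ cannot be improved for any such marginal.\ende
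\end{example}

\begin{example}\label{ex:poly}
Let $r_n\asymp n^{-b}$ with $0<b\le1$. As $u\downarrow0$ we have $\beta(u)\asymp u^{-1/(2b)}$, while $w(u)\asymp u^{1-1/b}$ for $b<1$ and $w(u)\asymp\log(1/u)$ for $b=1$.

For $b\le1/2$ the second series diverges for every non-degenerate $F$. For $b>1/2$ it converges if and only if $\int_0^\infty\pr[|X|>t]^{1-1/(2b)}dt<\infty$. In that case $Q(u)=O(u^{1/(2b)-1})$, and for $b<1$ the first series converges too.

For $b=1$ the two conditions in (\ref{crit}) become
\begin{equation}\label{critical}
 \ex[X^2\log(e+|X|)]<\infty\qquad\text{and}\qquad\int\sqrt{F(1-F)}\,dx<\infty .
\end{equation}
By Corollary \ref{cor:sum} the second does not imply the first. The first does not imply the second either, as is seen by taking $Q(u)=u^{-1/2}/(\log(1/u)\log\log(1/u))$ for small $u$.\ende
\end{example}

Table \ref{tab} compares the three conditions. For power rates, the new sufficient condition gains the borderline marginals over (\ref{MWcond}), and Theorem \ref{thm:main}(ii) shows that no further marginal can be gained.

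\begin{table}[hbt]\centering\footnotesize
\begin{tabular}{llll}
 order of $r_n$ & by (\ref{KZcond}) & by (\ref{MWcond}) & exact condition\\ \hline
 $n^{-b}$, $b>1$ & $\int\sqrt{F(1-F)}<\infty$ & $p=2$ & $\ex X^2<\infty$\\
 $n^{-1}(\log n)^{-a}$, $1<a\le2$ & --- & $p>2$ & $\ex X^2<\infty$\\
 $n^{-1}$ & --- & $p>2$ & (\ref{critical})\\
 $n^{-b}$, $\frac12<b<1$ & --- & $p>\frac{2b}{2b-1}$ & $\int_0^\infty\pr[|X|>t]^{1-1/(2b)}dt<\infty$\\
 $n^{-b}$, $0<b\le\frac12$ & --- & --- & never satisfied
\end{tabular}
\caption{Conditions for asymptotic normality on $\cS(F,r)$ when $F$ is continuous at $\cR_\alpha(F)$. A dash means that the rate is not covered.}\label{tab}
\end{table}

\begin{remark}\label{rem:log}
The logarithm in (\ref{crit}) has no effect in these examples, but it is needed in general. There are a continuous $F$ and a rate $r$ for which the first series and $\sum_nn^{-1/2}\int_0^{r_n}Q(u)\,du$ converge, while the second series diverges. See Section \ref{sec:log}.\ende
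\end{remark}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Since $f^+$ and $f^-$ are monotone, it suffices to prove (\ref{upper}) when $Y_0\ge0$ and $\ex Y_0>0$. We assume this until the last step. Then $r_n\to0$ by (\ref{basic}). Put $H(t):=\pr[Y_0>t]$, $Q:=Q_{|Y_0|}$, $A:=A_r(Q)$ and $B:=B_r(Q)$. Recall that $Q(u)\le t$ if and only if $H(t)\le u$, and that
\begin{equation}\label{Qint}
 \int_0^uQ(v)\,dv=uQ(u)+\ex[(Y_0-Q(u))^+],\qquad0<u\le1.
\end{equation}
We write $\pr_i$ and $\ex_i$ for conditioning on $\cF_i$. As $f$ is monotone,
\begin{equation}\label{dep}
 |\pr_i[Y_k>t]-H(t)|\le r_{k-i}\qquad\text{for }i\le k\text{ and }t\ge0 .
\end{equation}

Let $\D:=\{1,2,4,\ldots\}$ and $\wbar(u):=w(u/2)$. Monotonicity of $Q$ gives $\int_0^1Q^2\wbar\le2A^2$. For $n\in\N$ put
$$
 \Lambda_n:=\sum_{a=0}^{n-1}r_a,\qquad\psi_n:=\Lambda_n/n,\qquad h_n:=Q(\psi_n),\qquad J_n:=\Lambda_nh_n,
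$$
$$
 a_n:=\Big(r_n\int_0^{r_n}Q^2\Big)^{1/2},\qquad b_n:=\int_0^{r_n}Q(u)\sqrt{\log(er_n/u)}\,du .
$$
Then $\psi_1=1$, $\psi_n\ge r_n$ and $\psi_n\downarrow0$. The sequence $(h_n)$ is non-decreasing, and $(a_n)$, $(b_n)$ are non-increasing. The number $h_n$ will be the truncation level for sums of length $n$. The truncated sums are
$$
 S^h(i,j):=\sum_{i<k\le j}\big(Y_k\wedge h-\ex[Y_k\wedge h]\big).
$$

Fix $M\in\N$, and let $K\ge0$ be the smallest constant such that
\begin{equation}\label{defK}
 \ex_i[S^h(i,i+m)^2]\le K^2m\quad\text{a.s.\ for all }i\in\Z,\ 1\le m\le M,\ 0\le h\le h_m .
\end{equation}
Clearly $K\le h_M\sqrt M<\infty$. Put $L:=K+4A$. We first bound higher moments of the truncated sums in terms of $L$. We then use these bounds to show $K^2\le C(A^2+LB)$, which bounds $K$ independently of $M$.

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:el}
\begin{itemize}
\item[(i)] If $0<u\le\psi_n$, then $\Lambda_n\le2\wbar(u)$.
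\item[(ii)] $J_n+n\,\ex[(Y_0-h_n)^+]\le2A\sqrt n$.
\item[(iii)] $\sum_{n\in\D}\sqrt n\,b_n\le2B$ and $\sum_{n\in\D}J_na_n\le8A^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i): Separating the terms with $r_a\ge u/2$ gives $\Lambda_n\le\wbar(u)+nu/2\le\wbar(u)+\Lambda_n/2$.

(ii): By (\ref{Qint}) the left-hand side equals $n\int_0^{\psi_n}Q$. This is at most $(n\Lambda_n\int_0^{\psi_n}Q^2)^{1/2}$, and (i) applies.

(iii): The intervals $(n/2,n]$, $n\in\D$, are disjoint and contain at least $n/2$ integers each. By monotonicity this gives the first inequality, and also $\sum_{n\in\D}na_n^2\le2A^2$. Next,
$$
 J_n^2/n=\Lambda_n\psi_nQ(\psi_n)^2\le2\Lambda_n\int_{\psi_n/2}^{\psi_n}Q(u)^2du .
$$
Fix $u$. Every $n$ with $u\le\psi_n\le2u$ satisfies $\Lambda_n\le2un$ and, by (i), $n\le2\wbar(u)/u$. The sum of $\Lambda_n$ over such $n\in\D$ is therefore at most $8\wbar(u)$. Hence $\sum_{n\in\D}J_n^2/n\le32A^2$, and the Cauchy--Schwarz inequality finishes the proof.
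\end{proof}

The next lemma uses the classical stopping time proof of the John--Nirenberg inequality for martingales; cf.\ \cite{Garsia}.

\begin{lemma}\label{lem:mom}
For $a\in\Z$, $1\le m\le n\le M$, $0\le h\le h_n$ and $p\ge1$,
$$
 \ex_a\big[|S^h(a,a+m)|^p\big]^{1/p}\le C\big(L\sqrt{pn}+pJ_n\big)\qquad\text{a.s.}
$$
\end{lemma}

\begin{proof}
Write $J:=J_n$. Since $h\le J$, we may assume $J>0$. Decompose
$$
 Y_k\wedge h=Y_k\wedge h\wedge h_m+(Y_k\wedge h-h_m)^+ .
$$
By (\ref{defK}), (\ref{dep}) and Lemma \ref{lem:el}(ii),
\begin{equation}\label{L1}
 \ex_a|S^h(a,a+m)|\le K\sqrt m+2m\,\ex[(Y_0-h_m)^+]+h\Lambda_m\le L\sqrt m+J .
\end{equation}
This holds for all $a\in\Z$ and $m\le n$.

Consider the martingale $Z_i:=\ex_i[S^h(a,a+m)]$, $a\le i\le a+m$. By (\ref{dep}) we have $|Z_i-S^h(a,i)|\le h\Lambda_m\le J$. With (\ref{L1}) it follows that
$$
 |Z_a|\le J,\qquad|Z_i-Z_{i-1}|\le3J,\qquad\ex_i|Z_j-Z_i|\le L\sqrt{j-i}+3J\quad(i\le j).
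$$
Divide $(a,a+m]$ into at most $1+nL^2/J^2$ consecutive blocks of length at most $1+\lfloor J^2/L^2\rfloor$. Let $(i_0,i_1]$ be one of them. Splitting off the first increment gives $\ex_i|Z_{i_1}-Z_i|\le7J$ for $i_0\le i\le i_1$. By Doob's inequality,
$$
 \pr_i\Big[\max_{i\le j\le i_1}|Z_j-Z_i|\ge14J\Big]\le\frac12 .
$$
Apply this at the successive times at which $Z$ has moved by at least $14J$. Each such move has size at most $17J$, so
$$
 \pr_{i_0}\big[|Z_{i_1}-Z_{i_0}|>17kJ\big]\le2^{-k},\qquad k\in\N .
$$
As $Z_{i_1}-Z_{i_0}$ has conditional mean zero, there is an absolute constant $C_0\ge1$ such that $\ex_{i_0}[e^{\lambda(Z_{i_1}-Z_{i_0})}]\le e^{C_0\lambda^2J^2}$ for $|\lambda|\le1/(C_0J)$. Combining the blocks, we get for these $\lambda$
$$
 \ex_a\big[e^{\lambda(Z_{a+m}-Z_a)}\big]\le e^{C_0\lambda^2(J^2+nL^2)} .
$$
Choose $1/\lambda=C_0J+L\sqrt{n/p}$. The right-hand side is then at most $e^{C_0(1+p)}$. The claim follows from $|x|^p\le(p/\lambda)^p(e^{\lambda x}+e^{-\lambda x})$ and $|Z_a|\le J$.
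\end{proof}

To treat conditional and unconditional variances together, we introduce the following notion. Let $\pr'=\pr[\,\cdot\,|E]$ for some $E\in\cF_0$ of positive probability, let $1\le N\le M$, and let $0\le h<\infty$. We call $(\pr',N,h)$ \emph{admissible} if
\begin{equation}\label{adm}
 H(t)>0\quad\text{and}\quad\sum_{k=1}^N\pr'[Y_k>t]\le2NH(t)\qquad\text{for all }t\in[0,h).
\end{equation}
This holds if $\pr'=\pr$ and $h\le\|Y_0\|_\infty$. It also holds for every $E$ if $h\le h_N$. Indeed, the sum is at most $NH(t)+\Lambda_N$ by (\ref{dep}), and $t<h_N$ implies $\Lambda_N<NH(t)$. For $i\ge0$, the conditional expectations $\ex_i$ are also conditional expectations under $\pr'$.

For $t\in[0,h)$ put $\nu(t):=\max\{n\in\N:\psi_n\ge H(t)\}$. Thus $h_n\le t$ if and only if $n\le\nu(t)$. The next lemma controls pairs of large observations that are close in time.

\begin{lemma}\label{lem:large}
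Let $(\pr',N,h)$ be admissible. For $s,t\in[0,h)$ let $\Gamma(s,t)$ be the sum of $\pr'[Y_i>s,\,Y_k>t]$ over all $1\le i<k\le N$ with $k-i<2\nu(s\wedge t)$. Then
$$
 \int_0^h\!\int_0^h\Gamma(s,t)\,ds\,dt\le CNA^2 .
$$
\end{lemma}

\begin{proof}
Let $0<s\le t<h$ and $\nu:=\nu(s)$. Given $\cF_i$, the expected number of $k\in[i,i+2\nu)$ with $Y_k>s$ is at most
$$
 \kappa:=\sum_{0\le a<2\nu}(r_a+H(s))\le4\Lambda_\nu\le8\,\wbar(H(s)),
$$
by (\ref{dep}) and Lemma \ref{lem:el}(i). With (\ref{adm}) this gives $\Gamma(t,s)\le2NH(t)\kappa$.

For the other order, let $W_k$ be the number of $i\ge1$ with $k-2\nu<i<k$ and $Y_i>s$. Then $W_k^3$ is at most six times the number of triples $i_1\le i_2\le i_3$ of such indices. Sum over $k$, $i_3$, $i_2$ in turn, conditioning on $\cF_{i_3}$, $\cF_{i_2}$, $\cF_{i_1}$ respectively. This yields
$$
 \sum_{k=1}^N\ex'\big[W_k^3\eins_{\{Y_k>s\}}\big]\le12NH(s)\kappa^3 .
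$$
Since $Y_k>t$ implies $Y_k>s$, H\"older's inequality and (\ref{adm}) give
$$
 \Gamma(s,t)=\sum_{k=1}^N\ex'\big[W_k\eins_{\{Y_k>t\}}\big]\le(12NH(s))^{1/3}\,\kappa\,(2NH(t))^{2/3}.
$$

Put $g(t):=H(t)\wbar(H(t))$. As $H(t)\le H(s)$ and $\wbar(H(s))\le\wbar(H(t))$, we obtain
$$
 \Gamma(s,t)+\Gamma(t,s)\le CNg(s)^{1/3}g(t)^{2/3}\le CN\big((s/t)^{3/2}g(s)+(t/s)^{3/4}g(t)\big).
$$
The integral of the last bracket over $0<s<t<h$ is at most
$$
 6\int_0^htg(t)\,dt\le6\int_0^\infty t\int_0^{H(t)}\wbar(u)\,du\,dt=3\int_0^1Q^2\wbar\le6A^2 .
$$
This proves the lemma.
\end{proof}

\subsection{Main part of the proof}

{\em Step 1.} Let $(\pr',N,h)$ be admissible. We show that
\begin{equation}\label{rec}
 \ex'[S^h(0,N)^2]\le CN(A^2+LB).
\end{equation}
Put $\zeta_k:=Y_k\wedge h-\ex[Y_k\wedge h]$ and $\Delta_{k,n}:=S^h((k-2n)^+,k-n)$. Grouping the lags dyadically gives
\begin{equation}\label{expand}
 \ex'[S^h(0,N)^2]=\sum_{k=1}^N\ex'[\zeta_k^2]+2\sum_{n\in\D,\,n<N}\ \sum_{n<k\le N}\ex'[\Delta_{k,n}\zeta_k].
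\end{equation}
By (\ref{adm}) the first sum is at most $3N\ex Y_0^2\le3NA^2$.

Fix $n\in\D$ with $n<N$. If $r_n=0$, the corresponding terms vanish, so let $r_n>0$. Put
$$
 Y_i':=(Y_i\wedge h-h_n)^+,\qquad Y_k'':=(Y_k\wedge h-Q(r_n))^+,\qquad\Delta_{k,n}':=S^{h\wedge h_n}((k-2n)^+,k-n).
$$
Then $\Delta_{k,n}=\Delta_{k,n}'+\sum_i(Y_i'-\ex Y_i')$, where $i$ runs over $(k-2n)^+<i\le k-n$. By (\ref{dep}) and (\ref{Qint}),
$$
 |\ex_{k-n}[\zeta_k-Y_k'']|\le r_nQ(r_n)+\ex[(Y_0-Q(r_n))^+]\le b_n .
$$
Since $\Delta_{k,n}$ is $\cF_{k-n}$-measurable and $Y_i',Y_k''\ge0$, it follows that
\begin{equation}\label{three}
 \ex'[\Delta_{k,n}\zeta_k]\le b_n\,\ex'|\Delta_{k,n}|+\ex'\big[|\Delta_{k,n}'|\,Y_k''\big]+\sum_i\ex'[Y_i'Y_k''].
\end{equation}
We sum each of the three terms over $k$ and $n$.

For the first term, note that each $i$ occurs for at most $n$ values of $k$. By (\ref{L1}), (\ref{adm}) and Lemma \ref{lem:el}(ii),
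$$
 \sum_k\ex'|\Delta_{k,n}|\le N(L\sqrt n+J_n)+3nN\,\ex[(Y_0-h_n)^+]\le3NL\sqrt n .
$$
By Lemma \ref{lem:el}(iii) the first terms contribute at most $6NLB$.

For the second term, let $Q(r_n)\le t<h$. Then $0<H(t)\le r_n$ and $\pr_{k-n}[Y_k>t]\le2r_n$. We apply H\"older's inequality with the exponent $p=p(t):=\log(er_n/H(t))\ge1$, for which $(r_n/H(t))^{1/p}\le e$. By Lemma \ref{lem:mom} and (\ref{adm}),
\begin{align*}
 \sum_k\ex'\big[|\Delta_{k,n}'|\eins_{\{Y_k>t\}}\big]
 &\le\Big(2r_n\sum_k\ex'|\Delta_{k,n}'|^p\Big)^{1/p}(2NH(t))^{1-1/p}\\
 &\le CNH(t)\big(L\sqrt{pn}+pJ_n\big).
\end{align*}
For $\gamma>0$ we have $H(t)p(t)^\gamma\le\int_0^{H(t)}\log^\gamma(er_n/u)\,du$. Hence
$$
 \int_{[Q(r_n),h)}H(t)p(t)^\gamma\,dt\le\int_0^{r_n}Q(u)\log^\gamma(er_n/u)\,du .
$$
For $\gamma=1/2$ the right-hand side equals $b_n$. For $\gamma=1$ it is at most $\sqrt5\,a_n$, by the Cauchy--Schwarz inequality. Integration in $t$ therefore gives
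$$
 \sum_k\ex'\big[|\Delta_{k,n}'|\,Y_k''\big]\le CN(L\sqrt n\,b_n+J_na_n).
$$
By Lemma \ref{lem:el}(iii) the second terms contribute at most $CN(LB+A^2)$.

For the third term, write $\ex'[Y_i'Y_k'']$ as the integral of $\pr'[Y_i>s,\,Y_k>t]$ over $h_n\le s<h$ and $Q(r_n)\le t<h$. In this range $s\wedge t\ge h_n$, so $k-i<2n\le2\nu(s\wedge t)$. Each pair $i<k$ belongs to exactly one $n\in\D$. By Lemma \ref{lem:large} the third terms contribute at most $CNA^2$. Inserting the three bounds into (\ref{expand}) proves (\ref{rec}).

{\em Step 2.} If $h\le h_N$, then (\ref{rec}) applies to every $E\in\cF_0$ of positive probability. By stationarity and the definition of $K$,
$$
 K^2\le C\big(A^2+(K+4A)B\big).
$$
Since $K$ is finite, this implies $K\le C(A+B)$. Now take $\pr'=\pr$ in (\ref{rec}) and let $h\uparrow\|Y_0\|_\infty$. As $M$ was arbitrary, (\ref{upper}) follows.

{\em Step 3.} We return to a general monotone $f$, with $Y_0$ not a.s.\ zero. Let $f_h:=(-h)\vee(f\wedge h)$. Then $\|\ex_0f_h(X_n)-\ex f_h(X_n)\|_\infty\le2hr_n$. By (\ref{basic}) and Theorem \ref{thm:known}(i), the last two assertions of Theorem \ref{thm:upper} hold for $f_h$.

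The function $f-f_h$ is monotone, and $|f-f_h|=(|f|-h)^+$. By (\ref{upper}) and dominated convergence,
$$
 \sup_n\frac1n\vari\Big[\sum_{i=1}^n(f-f_h)(X_i)\Big]\le C\,\|(|Y_0|-h)^+\|_{(r)}^2\longrightarrow0\qquad(h\to\infty).
$$
So the centered and normalized sums for $f_h$ approximate those for $f$ in $L^2$, uniformly in $n$. Both assertions therefore carry over to $f$.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

By monotone convergence we may assume that $r_n=0$ for all $n$ larger than some $M\in\N$. We have $Q_{|Z|}(u)\le Q_{Z^+}(u/2)+Q_{Z^-}(u/2)$, and replacing $Q$ by $Q(\cdot/2)$ multiplies $A_r(Q)$ and $B_r(Q)$ by at most $2$. The problem is symmetric under $Z\mapsto-Z$. It therefore suffices to bound the supremum from below by $cA_r(Q_{Z^+})^2$ and by $cB_r(Q_{Z^+})^2$.

Let $q:(0,1)\to\R$ be a non-increasing function that has the law of $Z$ under Lebesgue measure. Then $q^+=Q_{Z^+}$ almost everywhere. Put $u_j:=2^{-j}$ and $q_j:=q(u_j)$ for $j\in\N$. By (\ref{AB}) and monotonicity,
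$$
 A_r(Q_{Z^+})^2\le\sum_{j:\,q_j>0}u_jq_j^2w(u_j),\qquad B_r(Q_{Z^+})\le\sum_{j:\,q_j>0}u_jq_j\beta(u_j).
$$
Fix a finite set $\cJ\subseteq\{j\in\N:q_j>0\}$. It remains to construct two block factors as in the theorem, satisfying respectively
\begin{align}
 \sigma^2(Y)&\ge c\sum_{j\in\cJ}u_jq_j^2w(u_j),\label{goalA}\\
 \sigma(Y)&\ge c\sum_{j\in\cJ}u_jq_j\beta(u_j).\label{goalB}
\end{align}

\subsection{An auxiliary lemma}

In both constructions an observation inspects the distant past only with small probability. This device is familiar from Kalikow's random Markov processes \cite{Kalikow}.

Let $(\xi_k)$ and $(V_k)$ be independent i.i.d.\ sequences, with $V_k$ uniform on $(0,1)$. Let
$$
 T_k=T(V_k,\xi_k,\ldots,\xi_{k-M})
$$
take values in $\cJ\cup\{0\}$. The value $T_k=j\in\cJ$ will trigger an observation of size at least $q_j$. Put $\mathcal H_n:=\sigma(V_0,\xi_0,\ldots,\xi_{-n+1})$.

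\begin{lemma}\label{lem:constr}
Assume the following two conditions.
\begin{itemize}
\item[(a)] $\pr[T_0=j]\le u_j/2$ for all $j\in\cJ$.
\item[(b)] For every $n\in\N$ there is $E_n\in\mathcal H_n$ with $\pr[E_n]\le r_n$ such that $T_0\eins_{E_n^c}$ is $\mathcal H_n$-measurable.
\end{itemize}
Then there are a block factor $(Y_k)$ as in Theorem \ref{thm:lower} and numbers $y_j$, non-decreasing in $j\in\cJ\cup\{0\}$, with $y_0=0$ and $y_j\ge q_j$ for $j\in\cJ$, such that
\begin{equation}\label{proj}
 \sigma(Y)\,\|g(\xi_0)\|_2\ge\sum_{a=0}^M\ex[g(\xi_{-a})\,y_{T_0}]
\end{equation}
whenever $g(\xi_0)$ is centered and square integrable.
\end{lemma}

\begin{proof}
Put $p_j:=\pr[T_0=j]$. For $j\in\cJ$ let $\mu_j$ be the uniform law on $(u_j/2,u_j]$. These intervals are disjoint. By (a) we have $p_0\ge1/2$, and there is a probability measure $\mu_0$ such that $p_0\mu_0+\sum_{j\in\cJ}p_j\mu_j$ is the uniform law on $(0,1)$. Using a further independent i.i.d.\ sequence, draw $V_k'$ from $\mu_{T_k}$ and set $Y_k:=q(V_k')$. This is a block factor with the required marginal.

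Let $E$ be the event $E_n$ shifted to time $n$, and let $I$ be a Borel set. By (b), each of the events $E$ and $\{Y_n\in I\}\cap E^c$ is independent of $(Y_i)_{i\le0}$. So $\pr[Y_n\in I\,|\,Y_i,\,i\le0]$ lies a.s.\ in a fixed interval of length $\pr[E]\le r_n$. The same interval contains its mean, which gives (\ref{TV}).

The numbers $m_j:=\int q\,d\mu_j$ are non-decreasing in $j\in\cJ$ and satisfy $m_j\ge q_j>0$ there. Since $\ex Z=0$, we have $m_0\le0$. Put $y_j:=m_j-m_0$. Conditioning on $(T_k)$ gives
$$
 \vari\Big[\sum_{k=1}^nY_k\Big]\ge\vari\Big[\sum_{k=1}^ny_{T_k}\Big].
$$
The covariance of $\sum_{k=1}^ny_{T_k}$ and $\sum_{k=1}^ng(\xi_k)$, divided by $n$, tends to the right-hand side of (\ref{proj}). The Cauchy--Schwarz inequality now gives (\ref{proj}).
\end{proof}

\subsection{Rare shocks: proof of (\ref{goalA})}

Let $\xi_0$ take the value $j\in\cJ$ with probability $\pi_j:=u_j/(8w(u_j))$, and the value $0$ otherwise. Since $w\ge1$, we have $\pr[\xi_0=0]\ge7/8$. Call a lag $a\in\{0,\ldots,M\}$ \emph{active} if, for some $j\in\cJ$,
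$$
 \xi_{-a}=j,\qquad r_a\ge u_j,\qquad u_j/2<V_0\le r_a .
$$
Let $T_0$ be the largest value of $\xi_{-a}$ over the active lags, and $T_0:=0$ if there is none.

Condition (a) holds because $\pr[T_0=j]\le\pi_jw(u_j)=u_j/8$. Condition (b) holds with $E_n:=\{V_0\le r_n\}$, because off this event no lag $a\ge n$ is active. Given $V_0=v$, the expected number of active lags is
\begin{equation}\label{conflict}
 \sum_{j\in\cJ:\,u_j<2v}\pi_j\,\#\{a:r_a\ge u_j\vee v\}\le\sum_{j\in\cJ:\,u_j<2v}\frac{\pi_jw(u_j)}{v}\le\frac12 .
\end{equation}

For $j\in\cJ\cup\{0\}$ put
$$
 D(j):=\sum_{a=0}^M\big(\ex[y_{T_0}\,|\,\xi_{-a}=j]-\ex[y_{T_0}\,|\,\xi_{-a}=0]\big).
$$
Changing $\xi_{-a}$ from $0$ to $j\in\cJ$ never decreases $y_{T_0}$. It increases $y_{T_0}$ by $y_j$ if $a$ becomes active and no other lag is active. Hence (\ref{conflict}) gives
$$
 D(j)\ge\frac{y_j}2\sum_{a:\,r_a\ge u_j}(r_a-u_j/2)\ge\frac14\,q_jw(u_j),\qquad j\in\cJ .
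$$
For $g:=D-\ex D(\xi_0)$ the right-hand side of (\ref{proj}) equals $\vari[D(\xi_0)]$. Since $D(0)=0$, we conclude that
$$
 \sigma^2(Y)\ge\vari[D(\xi_0)]\ge\pr[\xi_0=0]\sum_{j\in\cJ}\pi_jD(j)^2\ge c\sum_{j\in\cJ}u_jq_j^2w(u_j).
$$

\subsection{Gaussian fluctuations: proof of (\ref{goalB})}

Now let $\xi_0$ be standard normal. For $j\in\cJ$ and $t=0,1,\ldots$ consider the interval of lags
$$
 I_{j,t}:=\big\{a\ge1:\ r_a\ge u_j,\ \ 2^t\le\log(er_a/u_j)<2^{t+1}\big\}.
$$
For fixed $j$ these intervals are disjoint, and larger $t$ correspond to smaller lags. Below, $t$ runs only over the finitely many values with $I_{j,t}\ne\emptyset$. Define $\lambda_t$ by $\pr[\xi_0>\lambda_t]=\exp(-2^t/4)$. We say that the test $(j,t)$ is \emph{passed} if
$$
 |I_{j,t}|^{-1/2}\sum_{a\in I_{j,t}}\xi_{-a}>\lambda_t .
$$
For fixed $j$ the tests are independent. All of them are passed with probability $P_j:=\prod_t\exp(-2^t/4)$, where an empty product is $1$. If $n\in I_{j,t}$, then
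\begin{equation}\label{tests}
 \prod_{t'\le t}\exp(2^{t'}/4)\le\exp(2^t/2)\le(er_n/u_j)^{1/2}.
\end{equation}
In particular $1/P_j\le(e/u_j)^{1/2}$, and so $\sum_{j\in\cJ}u_j/(6P_j)\le1$. We can therefore choose a function $\eta$ of $V_0$ with values in $\cJ\cup\{0\}$ such that $\pr[\eta=j]=u_j/(6P_j)$ for $j\in\cJ$. Put $T_0:=j$ if $\eta=j\in\cJ$ and all tests $(j,t)$ are passed, and $T_0:=0$ otherwise. Then $\pr[T_0=j]=u_j/6$ for $j\in\cJ$, which gives condition (a).

To check (b), let $E_n$ be the event that, for some $j\in\cJ$ with $u_j\le r_n$, we have $\eta=j$ and all tests $(j,t)$ with $I_{j,t}\subseteq\{1,\ldots,n-1\}$ are passed. Then $E_n\in\mathcal H_n$. Off $E_n$ there are three possibilities: $\eta=0$; or $\eta=j$ with $u_j>r_n$, so that all tests $(j,t)$ use only lags below $n$; or $\eta=j$ and a test $(j,t)$ that uses only lags below $n$ has failed. Hence $T_0\eins_{E_n^c}$ is $\mathcal H_n$-measurable. If $u_j\le r_n$, then $n$ lies in some $I_{j,t}$, and $E_n$ involves exactly the tests $(j,t')$ with $t'>t$. By (\ref{tests}),
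$$
 \pr[E_n]\le\frac16\sum_{j:\,u_j\le r_n}(eu_jr_n)^{1/2}\le\frac{\sqrt e}{6(1-2^{-1/2})}\,r_n\le r_n .
$$

We apply (\ref{proj}) with $g(x)=x$ and obtain
$$
 \sigma(Y)\ge\sum_{j\in\cJ}\frac{u_jy_j}6\sum_t|I_{j,t}|^{1/2}\,\ex[\xi_0\,|\,\xi_0>\lambda_t].
$$
The last conditional mean is positive and exceeds $\lambda_t$, and $\lambda_t\sim2^{(t-1)/2}$ as $t\to\infty$. So it is at least $c\,2^{t/2}$ for all $t$. On the other hand, $\sum_{a\in I}a^{-1/2}\le2|I|^{1/2}$ for every finite $I\subseteq\N$, and therefore
$$
 \beta(u_j)\le2\sum_t2^{(t+1)/2}|I_{j,t}|^{1/2}.
$$
This proves (\ref{goalB}) and completes the proof of Theorem \ref{thm:lower}.\qed

\section{Remaining proofs}\label{sec:rest}

\subsection{Proof of Corollary \ref{cor:sum}}\label{sec:cor}

(a)$\Rightarrow$(b): Put $\Lambda:=\sum_{n\ge0}r_n$. Then $A_r(Q)^2\le\Lambda\|Q\|_2^2$. Let $m(u):=\#\{n\ge1:r_n\ge u\}$ for $u>0$, so that $\int_0^\infty m(u)\,du\le\Lambda$. For $r_n\ge u$ we have
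$$
 \sqrt{\log(er_n/u)}\le2\,\#\{j\ge0:r_n\ge e^ju\}.
$$
Hence $\beta(u)\le4\sum_{j\ge0}m(e^ju)^{1/2}$, and $\|\beta\|_2\le4\sqrt\Lambda\sum_{j\ge0}e^{-j/2}$. By (\ref{AB}) we get $B_r(Q)\le C\sqrt\Lambda\,\|Q\|_2$. So (\ref{crit}) holds for every $F$ with finite second moment.

(b)$\Rightarrow$(c): The integrability condition in (c) implies a finite second moment.

(c)$\Rightarrow$(a): Suppose that $\sum_nr_n=\infty$. Then there are $v_j\in(0,1)$ with $w(v_j)\ge4^j$. Let $F$ be the distribution function, under Lebesgue measure on $(0,1)$, of
$$
 Q(u):=1-u+\sum_{j\ge1}2^{-j}v_j^{-1/2}\,\eins_{(0,v_j)}(u).
$$
Since $Q$ is finite and strictly decreasing, $F$ is continuous. Moreover,
$$
 \int\sqrt{F(1-F)}\,dx\le\frac12\int_0^1Q(u)u^{-1/2}du<\infty,\qquad A_r(Q)^2\ge\sum_{j\ge1}4^{-j}w(v_j)=\infty .
$$
By Theorem \ref{thm:main}(ii), assertion (c) fails.\qed

\subsection{Proof of Remark \ref{rem:log}}\label{sec:log}

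Put $n_0:=0$ and, for $j\in\N$,
$$
 n_j:=2^{4^j},\qquad\rho_j:=\frac{2^j}{n_j},\qquad v_j:=\frac{\rho_j}{\sqrt j},\qquad\theta_j:=\frac1{j\log^{3/2}(j+1)},\qquad x_j:=\frac{\theta_j}{v_j\sqrt{n_j}} .
$$
Let $r_n:=\rho_j$ for $n_{j-1}<n\le n_j$, and let $Q(u):=1-u+\sum_jx_j\eins_{(0,v_j)}(u)$. The corresponding $F$ is continuous.

On $[v_{j+1},v_j)$ we have $Q\le Cx_j$ and $w\le2^{j+2}$, and both functions are bounded on $[v_1,1)$. Thus
$$
 A_r(Q)^2\le C+C\sum_j2^jv_jx_j^2=C+C\sum_j\theta_j^2\sqrt j<\infty .
$$
Further, $\sum_nn^{-1/2}r_n<\infty$. Since $n_{j+1}=n_j^4$ for $j\ge1$, we have $\sum_i\sqrt{n_i}\,(\rho_i\wedge v_j)\le C\sqrt{n_j}\,v_j$. Hence
$$
 \sum_{n\ge1}n^{-1/2}\int_0^{r_n}Q(u)\,du\le C+2\sum_{i,j}\sqrt{n_i}\,x_j(\rho_i\wedge v_j)\le C+C\sum_j\theta_j<\infty .
$$
Finally,
$$
 B_r(Q)\ge c\sum_j\sqrt{n_j}\,x_jv_j\sqrt{\log(e\rho_j/v_j)}=c\sum_j\theta_j\sqrt{\log(e\sqrt j)}=\infty .
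$$
This proves the remark.\qed

\appendix

\section{Known results used in the proofs}

\begin{theorem}\label{thm:known}
\begin{itemize}
\item[(i)] Let $(X_i)$ be strictly stationary and ergodic, and let $Z_i=g(X_i)$ be centered and square integrable. If $\sum_{n\ge1}n^{-1/2}\|\ex[Z_n|\cF_0]\|_2<\infty$, then $\sigma^2:=\lim_nn^{-1}\vari[\sum_{i=1}^nZ_i]$ exists and $n^{-1/2}\sum_{i=1}^nZ_i\leadsto{\rm N}_{0,\sigma^2}$.
\item[(ii)] The conclusion of (i) holds for every strictly stationary, centered, square integrable and $M$-dependent sequence $(Z_i)$.
\item[(iii)] If $(Z_i)$ is i.i.d.\ and non-degenerate, then for all $\lambda>0$ and $n\in\N$
$$
 \sup_{x\in\R}\pr\Big[x\le\sum_{i=1}^nZ_i\le x+\lambda\Big]\le C\lambda\,\big(n\,\ex[(Z_1-Z_2)^2\wedge\lambda^2]\big)^{-1/2}.
$$
\end{itemize}
\end{theorem}

Part (i) is a special case of the theorem of Maxwell and Woodroofe \cite{MW}; see also \cite{PU}. Their condition $\sum_nn^{-3/2}\|\ex[Z_1+\cdots+Z_n|\cF_0]\|_2<\infty$ follows by the triangle inequality. Part (ii) is due to Hoeffding and Robbins \cite{HR} and, under second moments only, to Diananda \cite{Diananda}. Part (iii) is Esseen's concentration inequality \cite{Esseen}.

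\end{document}
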